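\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\cost}{cost}

\title{Whitened Balanced Sampling: The Number of Edges Needed for\\ Imbalanced Node Classification without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph contrastive learning is often trained on long-tailed data and tested on balanced data. Label-free re-sampling helps in practice, but little is known about how much data the tail classes require. We answer this question in the latent-class model of positive pairs, with $N$ nodes, $K$ classes, arbitrary class frequencies, and arbitrary overlapping class distributions of small Bayes error. Let $\rho_q$ be the power mean of order $q$ of the class frequencies, divided by the frequency of a tail class. For a fixed target error and $N\gtrsim K^2$, about $N\rho_1\rho_{1/2}$ unlabeled edges are necessary and sufficient, up to a factor $\log K$ and a constant factor in the quantile that defines the tail. A supervised learner needs about $N\rho_1$ labeled nodes. For power-law class sizes, an unlabeled edge is therefore worth as much as a label, up to logarithms, exactly when the exponent is at most $2$. We also give a polynomial-time method, whitened balanced sampling (WBS). From $O(N\rho_1^2\log N)$ edges it approximates the class-balanced distribution and classifies within a constant factor of the Bayes error, plus any fixed tolerance. All constants are independent of the number of classes, and no identifiability condition is assumed.
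\end{abstract}

\section{Introduction}
Graph contrastive learning (GCL) builds node representations from pairs of related nodes, without labels. In real graphs a few head classes generate most of these pairs, while evaluation usually gives every class the same weight. If the classes overlap even slightly, most edges at a tail node can come from head classes.

\citet{zeng} proposed ImGCL for this problem. It clusters the representations, treats the clusters as pseudo-labels, and applies progressively balanced sampling (PBS). They report large gains for exponential and Pareto class distributions, and an ablation in which pseudo-labels do about as well as true labels. Their analysis is local and concerns two one-dimensional Gaussians with unlimited data. It leaves open the question behind their experiments:

\emph{How many unlabeled edges does it take to balance and classify a long-tailed graph, and when are they as good as labels?}

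Existing theory does not settle this. Methods that recover mixture components from pairs assume anchor points or another identifiability condition \citep{agm,ritchie}. Learning a general rank-$K$ pair distribution takes order $NK$ samples \citep{jain}. The sharp results for stochastic block models concern disjoint communities of comparable size \citep{banks,gao}.

We show that the answer depends on two power means of the class frequencies. Let $\pi_1,\dots,\pi_K$ be the frequencies and let $\pi_*$ be that of a tail class, specified in Sec.~\ref{sec:bg}. Define
\begin{equation}\label{eq:rho}
\rho_q=\frac1{\pi_*}\Big(\frac1K\sum_{k=1}^K\pi_k^q\Big)^{1/q}.
\end{equation}
Our contributions are the following.
\begin{itemize}[leftmargin=12pt]
\item \emph{The optimal number of edges:} for every vector of class frequencies, we prove upper and lower bounds of order $N\rho_1\rho_{1/2}$, up to a factor $\log K$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). With labels the order is $N\rho_1$, so the absence of labels costs a factor $\rho_{1/2}$.
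\item \emph{An efficient re-balancing method:} WBS alternates whitening and re-weighting, and then runs $K$-means. It succeeds with $O(N\rho_1^2\log N)$ edges for any number of classes (Theorem~\ref{thm:wbs}). Equalizing cluster sizes can fail even on the exact contrastive embedding (Proposition~\ref{prop:fail}).
\item \emph{A separation of imbalanced types:} power-law class sizes have a transition at exponent $2$, beyond which edges are polynomially less useful than labels. For exponential class sizes, WBS matches the lower bound up to logarithms (Sec.~\ref{sec:case}).
\end{itemize}

\section{Background}\label{sec:bg}
Let $\cV$ be a set of $N$ nodes, and let $2\le K\le N$. For $f\in\R^{\cV}$ we write $f(A)=\sum_{x\in A}f(x)$. For a positive weight $w$ we write $\|f\|_w^2=\sum_x f(x)^2/w(x)$. The Euclidean norm is $|\cdot|$, and $c,C$ denote positive universal constants. Proofs are in Appendix~\ref{app:proofs}, and related work is discussed further in Appendix~\ref{app:related}.

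\paragraph{Graph Contrastive Learning.}
Class $k$ has a frequency $\pi_k>0$ and a distribution $p_k$ on $\cV$. An edge, or positive pair, is generated by drawing a class from $\pi$ and then two independent endpoints from that class. The learner sees $n$ independent edges with law
\[
W(x,y)=\sum_{k=1}^K\pi_k\,p_k(x)\,p_k(y).
\]
This is the latent-class model of contrastive learning \citep{arora}. It is also the overlapping community model of \citet{ball}, conditioned on the number of edges.

Given a distribution $\nu$ of negative samples, the spectral contrastive loss \citep{haochen} of an encoder $\phi:\cV\to\R^K$ is
\begin{equation}\label{eq:loss}
-2\,\E_{W}\ip{\phi(x)}{\phi(y)}+\E_{\nu\otimes\nu}\ip{\phi(x)}{\phi(y)}^2=\|T-FF^\top\|_F^2-\|T\|_F^2 .
\end{equation}
Here $D=\operatorname{diag}(\nu)$, $T=D^{-1/2}WD^{-1/2}$, and $F$ has rows $\sqrt{\nu(x)}\,\phi(x)$. Minimizing the loss amounts to computing the leading eigenvectors of $T$.

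\paragraph{Imbalanced Learning.}
A label-free classifier is a partition $A=(A_1,\dots,A_K)$ of $\cV$, with empty cells allowed. Its error on the balanced test distribution, up to class names, is
\[
\err(A)=\min_{\sigma}\frac1K\sum_{k=1}^K\big(1-p_k(A_{\sigma(k)})\big),
\]
where $\sigma$ ranges over permutations. The minimizer is a Bayes partition $S$, which sends $x$ to a class maximizing $p_k(x)$. Let $\cM(\pi,\eps)$ be the set of all models on $\cV$ with frequencies $\pi$ and $\err(S)\le\eps$. We make no other assumption on the $p_k$. The class-balanced node distribution is $P_{\rm bal}=\frac1K\sum_kp_k$.

Sort the classes so that $\pi_1\ge\dots\ge\pi_K$. A learner can give up on a small fraction of the classes at a small cost in error, so the relevant tail frequency is a quantile. For a \emph{tail level} $\alpha\in(0,1/4]$, put
\[
L=\lceil\alpha K\rceil,\qquad \pi_*=\pi_{K+1-L},
\]
and define $\rho_q=\rho_q(\alpha)$ by \eqref{eq:rho}. Then $L\le K/2$ and $\rho_1=1/(K\pi_*)\ge1/2$. When $\alpha\le1/K$, we have $\pi_*=\pi_K$, and $\rho_\infty$ is the usual imbalance ratio.

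\section{WBS: The Proposed Framework}
We first show why cluster sizes are an unreliable guide to re-sampling. We then replace them by the norms of whitened representations.

\subsection{Clustering Based PBS}
Standard samplers draw class $k$ with probability proportional to $\pi_k^q$. PBS moves from $q=1$ to $q=0$ by mixing these two samplers \citep{kang}, and ImGCL uses clusters in place of classes. With the encoder held at its optimum, this loop can stay at a useless partition.

\begin{prop}\label{prop:fail}
For each $\delta\in(0,1/4)$ there is a two-class model with Bayes error at most $\delta$ and the following property. Let $\phi$ minimize \eqref{eq:loss}, with $\nu$ the marginal of $W$. Starting from the weights $\nu$, alternate exact weighted $2$-means on $\phi$ with PBS on the clusters. Every round returns a partition with error at least $(1-\delta)/2$. The same holds for $\phi/|\phi|$.
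\end{prop}

\subsection{Whitening Based PBS}
Put $u(x)=\nu(x)\phi(x)$, and suppose the coordinates of $u$ span a $K$-dimensional space $V\subseteq\R^\cV$. For a positive sampling weight $w$, define the whitened representation
\[
z_w(x)=G_w^{-1/2}\,\frac{u(x)}{w(x)},\qquad G_w=\sum_x\frac{u(x)u(x)^\top}{w(x)} .
\]
It satisfies
\begin{equation}\label{eq:iso}
\sum_xw(x)\,z_w(x)z_w(x)^\top=I_K .
\end{equation}
WBS multiplies the weight of each node by the length of its representation, subject to a cut-off $\lambda\in(0,1]$:
\begin{equation}\label{eq:update}
w_0=K\nu,\qquad w_{t+1}(x)=\max\big\{w_t(x)\,|z_{w_t}(x)|,\ \lambda K\nu(x)\big\}.
\end{equation}
Without the cut-off, this is the iteration of \citet{cohen} for the $\ell_1$ weights of \citet{lewis}.

To see the connection with PBS, suppose the classes are disjoint, $V$ is their span, $\nu$ is the marginal of $W$, and the cut-off is absent. Then $w_t=\sum_k(K\pi_k)^{2^{-t}}p_k$. The iteration thus runs through the samplers $q=1,\frac12,\frac14,\dots$ without assigning any pseudo-label. The cut-off limits the amplification of noise when $V$ is estimated from a sparse graph.

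\subsection{Learning Framework}
Algorithm~\ref{alg} needs only the edges, $K$ and $\lambda$. Its last step may use any constant-factor approximation for weighted $K$-means, such as local search \citep{kanungo}. The whole algorithm then runs in polynomial time.

\begin{algorithm}[h]
\caption{Whitened balanced sampling}\label{alg}
Let $\hat P$ be the empirical law of the first endpoints of the first $\lfloor n/2\rfloor$ edges. Set $\nu=\frac12\hat P+\frac1{2N}$\;
Let $\hat W$ be the symmetrized empirical law of the other edges. Compute $K$ leading eigenvectors $v_1,\dots,v_K$ of $\hat T=D^{-1/2}\hat WD^{-1/2}$, and set $u(x)=\sqrt{\nu(x)}\,(v_i(x))_{i\le K}$\;
Run \eqref{eq:update} for $t=\lceil\log_2(10\lambda^{-1}\ln(N/\lambda))\rceil$ rounds, and set $w=e^{\lambda/5}w_t$\;
Return $Q=w/w(\cV)$ and a $\beta$-approximate $K$-means partition $A$ of the points $z_w(x)$ with weights $w(x)$\;
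\end{algorithm}

\paragraph{Theoretical Analysis.} The guarantee is global and holds at finite sample size.

\begin{theorem}\label{thm:wbs}
Fix a model in $\cM(\pi,\eps)$, a tail level $\alpha$, and $\lambda\in(0,1]$. Put $\theta=\eps+\alpha+4\lambda$. If $n\ge C\lambda^{-6}N\rho_1^2\ln N$, then with probability at least $1-1/N$,
\[
\mathrm{TV}(Q,P_{\rm bal})\le\theta\qquad\text{and}\qquad \err(A)\le8(1+\beta)\,\theta .
\]
\end{theorem}

\paragraph{Interpretation.}
Imbalance affects the number of edges, but it does not multiply the Bayes error or the number of rounds. When $\rho_1$ is bounded, logarithmic average degree suffices however many classes there are. The proof also allows the first two steps to be replaced by any $\nu\ge1/(2N)$ and any full-rank encoder whose loss \eqref{eq:loss} is within $K\lambda^6/\rho_1^2$ of the minimum.

\section{The Optimal Number of Edges}
We now remove the restriction on running time. For partitions $A,B$ into $K$ cells, let $W[A,B]$ be the distribution on $[K]^2$ with entries $W(A_i\times B_j)$. Define
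\[
\Delta(W,W')=\max_{A,B}H\big(W[A,B],W'[A,B]\big),\qquad H(p,p')^2=\sum_i\big(\sqrt{p(i)}-\sqrt{p'(i)}\big)^2 .
\]
Let $W_n$ be the empirical law of the $n$ edges. The \emph{block estimator} picks any model in $\cM(\pi,\eps)$ whose edge law $W'$ satisfies $\Delta(W_n,W')^2\le8N\ln K/n$, and returns its Bayes partition. If there is no such model, it returns an arbitrary partition.

\begin{theorem}\label{thm:upper}
Let $N\ge K^2$, and fix a model in $\cM(\pi,\eps)$, a tail level $\alpha$, and $\lambda\in(0,1]$. If
\[
n\ge2^{11}\lambda^{-6}\,N\rho_1\rho_{1/2}\ln K,
\]
then with probability at least $1-K^{-N}$ the block estimator has error at most $C(\eps+\alpha+\lambda)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Fix any frequencies $\pi$, a tail level $\alpha$, and $\eps\in(0,1)$. Let $N\ge128K^2/\eps$. If
\[
n\le2^{-16}\eps^3\,N\rho_1\rho_{1/2},
\]
then every learner, even a randomized one that knows $\pi$, has expected error at least $\alpha/2$ on some model in $\cM(\pi,\eps)$.
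\end{theorem}

Let $n^*(\gamma)$ be the least $n$ for which some learner has expected error at most $\gamma$ throughout $\cM(\pi,\eps)$. Apply Theorem~\ref{thm:lower} with $\alpha=3\gamma$, and Theorem~\ref{thm:upper} with $\alpha=\lambda=c\gamma$. Since $K^{-N}\le\eps$, we obtain our main conclusion.

\begin{cor}
For all $\pi$, $\gamma\le1/12$, $0<\eps\le c\gamma$ and $N\ge128K^2/\eps$,
\[
c\,\eps^3\,N\rho_1(3\gamma)\,\rho_{1/2}(3\gamma)\ \le\ n^*(\gamma)\ \le\ C\gamma^{-6}\,N\rho_1(c\gamma)\,\rho_{1/2}(c\gamma)\,\ln K .
\]
\end{cor}

For comparison, a labeled example is a class $k\sim\pi$ together with a node $x\sim p_k$.

\begin{prop}\label{prop:labels}
Given $\pi$ and $n$ labeled examples, expected error $2\eps+\alpha+N\rho_1/n$ is attainable on $\cM(\pi,\eps)$. Conversely, Theorem~\ref{thm:lower} holds for labeled examples with its condition on $n$ replaced by $n\le N\rho_1/(128\,b\ln(bK))$, where $b=\lceil1/\eps\rceil$.
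\end{prop}

\paragraph{Interpretation.}
The order $1/2$ appears because an edge has two endpoints. If a head class of frequency $\pi_j$ is spread over $\ell$ tail classes, it puts edge mass only $\pi_j/\ell^2$ inside each of them. The number of tail classes it can hide is therefore proportional to $\sqrt{\pi_j}$. Theorem~\ref{thm:upper} shows that no pattern of overlap is essentially worse. Its proof uses the pointwise bound $W\le s\otimes s$, where $s=\sum_k\sqrt{\pi_k}\,p_k$ is the unnormalized sampler with $q=1/2$.

\section{Case Study: Pareto and Exp Imbalance}\label{sec:case}
\citet{zeng} experiment with two imbalanced types. We evaluate our bounds on both, with $\gamma$ and $\eps$ fixed.

\paragraph{Pareto.} We parametrize this type by $\pi_k\propto k^{-a}$. At every tail level, $\pi_K\le\pi_*\le2^a\pi_K$, so the choice of quantile only affects constants. Summing the series gives $\rho_q\asymp K^{\max\{a-1/q,\,0\}}$, with logarithmic factors when $aq=1$. Table~\ref{tab} follows. For $1<a<2$, the imbalance ratio is $K^a$ and the largest class generates a constant fraction of the edges. Even so, unlabeled edges are statistically as good as labels, up to logarithms.

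\begin{table}[h]
\centering
\caption{Samples per node for $\pi_k\propto k^{-a}$, up to logarithmic factors.}\label{tab}
\begin{tabular}{llccc}
\toprule
Learner & In general & $a\le1$ & $1\le a\le2$ & $a\ge2$\\
\midrule
Optimal, labeled nodes & $\rho_1$ & $1$ & $K^{a-1}$ & $K^{a-1}$\\
Optimal, unlabeled edges & $\rho_1\rho_{1/2}$ & $1$ & $K^{a-1}$ & $K^{2a-3}$\\
WBS (upper bound) & $\rho_1^2$ & $1$ & $K^{2a-2}$ & $K^{2a-2}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Exp.} Let $\pi_k\propto R^{-(k-1)/(K-1)}$. Then
\[
\frac{\rho_1}{\rho_{1/2}}\le\frac{\sqrt{\pi_1}}{\frac1K\sum_k\sqrt{\pi_k}}\le C(1+\ln R).
\]
At each tail level, the sample sizes in Theorems~\ref{thm:wbs} and~\ref{thm:lower} therefore agree up to logarithms. For this type, removing the labels essentially squares the number of samples per node.

\section{Conclusion}
Label-free classification of a long-tailed graph takes about $N\rho_1\rho_{1/2}$ edges, and whitening based PBS achieves it in polynomial time with about $N\rho_1^2$. The results assume conditionally independent endpoints. They reach a constant multiple of the Bayes error, and we have not optimized that constant or the powers of $\eps$ and $\gamma$.

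We do not prove a computational lower bound. With one uniform head class and equal disjoint tails, the model is a multigraph stochastic block model, and $\rho_1^2$ is the order of its Kesten--Stigum degree. The low-degree bounds of \citet{chin} therefore suggest that efficient algorithms cannot close the gap between the last two rows of Table~\ref{tab}.

\begin{thebibliography}{99}\small
\bibitem[Agrawal(2020)]{agrawal} Agrawal, R. 2020. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Transactions on Information Theory}.
\bibitem[Ailon et al.(2013)]{ailon} Ailon, N.; Chen, Y.; and Xu, H. 2013. Breaking the small cluster barrier of graph clustering. In \emph{ICML}.
\bibitem[Arora et al.(2012)]{agm} Arora, S.; Ge, R.; and Moitra, A. 2012. Learning topic models: Going beyond SVD. In \emph{FOCS}.
\bibitem[Arora et al.(2019)]{arora} Arora, S.; Khandeparkar, H.; Khodak, M.; Plevrakis, O.; and Saunshi, N. 2019. A theoretical analysis of contrastive unsupervised representation learning. In \emph{ICML}.
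\bibitem[Ball et al.(2011)]{ball} Ball, B.; Karrer, B.; and Newman, M. E. J. 2011. Efficient and principled method for detecting communities in networks. \emph{Physical Review E}.
\bibitem[Banks et al.(2016)]{banks} Banks, J.; Moore, C.; Neeman, J.; and Netrapalli, P. 2016. Information-theoretic thresholds for community detection in sparse networks. In \emph{COLT}.
\bibitem[Bonnet-Guerrini et al.(2026)]{bonnet} Bonnet-Guerrini, R.; Ioannou-Nikolaides, J.; Petersen, T.; and Piuri, V. 2026. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943.
\bibitem[Brubaker and Vempala(2008)]{brubaker} Brubaker, S. C.; and Vempala, S. 2008. Isotropic PCA and affine-invariant clustering. In \emph{FOCS}.
\bibitem[Chin et al.(2025)]{chin} Chin, B.; Mossel, E.; Sohn, Y.; and Wein, A. S. 2025. Stochastic block models with many communities and the Kesten--Stigum bound. In \emph{COLT}.
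\bibitem[Cohen and Peng(2015)]{cohen} Cohen, M. B.; and Peng, R. 2015. $\ell_p$ row sampling by Lewis weights. In \emph{STOC}.
\bibitem[Cover and Hart(1967)]{cover} Cover, T.; and Hart, P. 1967. Nearest neighbor pattern classification. \emph{IEEE Transactions on Information Theory}.
\bibitem[Gao et al.(2018)]{gao} Gao, C.; Ma, Z.; Zhang, A. Y.; and Zhou, H. H. 2018. Community detection in degree-corrected block models. \emph{Annals of Statistics}.
\bibitem[HaoChen et al.(2021)]{haochen} HaoChen, J. Z.; Wei, C.; Gaidon, A.; and Ma, T. 2021. Provable guarantees for self-supervised deep learning with spectral contrastive loss. In \emph{NeurIPS}.
\bibitem[Huang et al.(2018)]{huang} Huang, Q.; Kakade, S. M.; Kong, W.; and Valiant, G. 2018. Recovering structured probability matrices. In \emph{ITCS}.
\bibitem[Jain and Orlitsky(2020)]{jain} Jain, A.; and Orlitsky, A. 2020. Linear-sample learning of low-rank distributions. In \emph{NeurIPS}.
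\bibitem[Kang et al.(2020)]{kang} Kang, B.; Xie, S.; Rohrbach, M.; Yan, Z.; Gordo, A.; Feng, J.; and Kalantidis, Y. 2020. Decoupling representation and classifier for long-tailed recognition. In \emph{ICLR}.
\bibitem[Kanungo et al.(2004)]{kanungo} Kanungo, T.; Mount, D.; Netanyahu, N.; Piatko, C.; Silverman, R.; and Wu, A. 2004. A local search approximation algorithm for $k$-means clustering. \emph{Computational Geometry}.
\bibitem[Kleinberg and Sandler(2004)]{kleinberg} Kleinberg, J.; and Sandler, M. 2004. Using mixture models for collaborative filtering. In \emph{STOC}.
\bibitem[Lewis(1978)]{lewis} Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}.
\bibitem[Liao et al.(2026)]{liao} Liao, H.; Zhou, Y.; Zhang, S.; Wang, M.; and Zhang, S. 2026. Theoretical analysis of contrastive learning under imbalanced data: From training dynamics to a pruning solution. arXiv:2602.10357.
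\bibitem[Nguyen et al.(2026)]{nguyen} Nguyen, T.; Aeron, S.; Brown, D. R.; and Ishwar, P. 2026. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291.
\bibitem[Qin and Rohe(2013)]{qin} Qin, T.; and Rohe, K. 2013. Regularized spectral clustering under the degree-corrected stochastic blockmodel. In \emph{NeurIPS}.
\bibitem[Ritchie et al.(2020)]{ritchie} Ritchie, A.; Vandermeulen, R. A.; and Scott, C. 2020. Consistent estimation of identifiable nonparametric mixture models from grouped observations. In \emph{NeurIPS}.
\bibitem[Russo and Zou(2016)]{russo} Russo, D.; and Zou, J. 2016. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}.
\bibitem[Saxena and Scheinker(2026)]{saxena} Saxena, S.; and Scheinker, A. 2026. Diversity-aware experience replay via statistical leverage scores. arXiv:2611.05929.
\bibitem[Sinop(2016)]{sinop} Sinop, A. K. 2016. How to round subspaces: A new spectral clustering algorithm. In \emph{SODA}.
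\bibitem[Tropp(2012)]{tropp} Tropp, J. A. 2012. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}.
\bibitem[Yatracos(1985)]{yatracos} Yatracos, Y. G. 1985. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}.
\bibitem[Zeng et al.(2023)]{zeng} Zeng, L.; Li, L.; Gao, Z.; Zhao, P.; and Li, J. 2023. ImGCL: Revisiting graph contrastive learning on imbalanced node classification. In \emph{AAAI}. arXiv:2205.11332.
\end{thebibliography}

\appendix
\section{Mathematical Proofs}\label{app:proofs}
Throughout, $\theta=\eps+\alpha+4\lambda$ and $I=\{1,\dots,K+1-L\}$. Thus $\pi_k\ge\pi_*$ for $k\in I$, and fewer than $\alpha K$ classes lie outside $I$. We write $Z=\sum_k\sqrt{\pi_k}$, so that
\begin{equation}\label{eq:Z}
Z^2=K^2\pi_*\rho_{1/2}=K\rho_{1/2}/\rho_1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fail}}
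Take three nodes, with
\[
p_1=(1-\delta-\delta s,\ \delta,\ \delta s),\qquad p_2=(0,\ 1-\delta,\ \delta),\qquad \pi_2=s^4 .
\]
We let $s\to0$ with $\delta$ fixed. The Bayes error is $\delta(1+s)/2$. By \eqref{eq:loss}, the minimizer is $\phi(x)=(\sqrt{\pi_k}\,p_k(x)/\nu(x))_{k=1,2}$, up to an orthogonal map. Hence
\[
\phi(1)=(1,0)+O(s^2),\qquad\phi(2)=(1,0)+O(s^2),\qquad\phi(3)=(1,s)+O(s^2),
\]
and the same expansions hold for $\phi/|\phi|$.

Every PBS distribution is at least $\nu/2$, so each node has weight $\Omega(s)$. The partition $\{1,2\},\{3\}$ has $2$-means cost $O(s^4)$. Any other partition joins node $3$ to another node and costs $\Omega(s^3)$. For small $s$, every round therefore returns $\{1,2\},\{3\}$, whose error is $(1-\delta+\delta s)/2$. \qed

\subsection{Properties of the Balanced Weights}
In the next two lemmas, $V$ is any $K$-dimensional subspace of $\R^\cV$, and $\nu\ge1/(2N)$ is any probability vector. The weight $w$ is given by step 3 of Algorithm~\ref{alg}, and $z=z_w$.

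\begin{lemma}\label{lem:w}
We have $w\ge\lambda K\nu$, $|z|\le1$, and $K\le w(\cV)\le(1+2\lambda)K$.
\end{lemma}
\begin{proof}
We adapt the contraction argument of \citet{cohen}. For a positive weight $\omega$, \eqref{eq:iso} says that the coordinates of $\omega z_\omega$ form a $\|\cdot\|_\omega$-orthonormal basis of $V$. Therefore
\[
\Phi(\omega)(x):=\omega(x)|z_\omega(x)|=\max\{f(x):f\in V,\ \|f\|_\omega\le1\}.
\]
It follows that $\Phi$ is monotone, $\Phi(a\omega)=\sqrt a\,\Phi(\omega)$ for $a>0$, and $\Phi(\omega)\le\sqrt\omega$. So the update \eqref{eq:update} contracts the distance $\max_x|\ln(\omega(x)/\omega'(x))|$ by a factor $1/2$.

Since $w_0\ge1/N$, we have $\lambda\le w_1/w_0\le\sqrt N$. The choice of $t$ then gives $|\ln(w_{t+1}/w_t)|\le\eta:=\lambda/10$ at every node. As $w=e^{2\eta}w_t$, we get $\Phi(w)=e^\eta\Phi(w_t)\le e^\eta w_{t+1}\le w$, that is, $|z|\le1$. Taking the trace in \eqref{eq:iso} gives $w(\cV)\ge K$, and $w\ge\lambda K\nu$ holds by construction.

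At each node, either $|z_{w_t}|\ge e^{-\eta}$ or $w_t\le e^\eta\lambda K\nu$. By \eqref{eq:iso}, $w_t(\cV)\le e^{2\eta}(1+\lambda)K$. Hence $w(\cV)\le e^{2\lambda/5}(1+\lambda)K\le(1+2\lambda)K$.
\end{proof}

Define the class means $a_k=\sum_xp_k(x)z(x)$ for $k\in I$, and $a_k=0$ for $k\notin I$. Put
\[
f_k(x)=w(x)\ip{a_k}{z(x)},\qquad \xi(x)=\max_{k\in I}|p_k(x)-f_k(x)| .
\]
For every $k$, including $k\notin I$, we have
\begin{equation}\label{eq:basic}
|a_k|\le1,\qquad f_k\le w,\qquad p_k\ge(f_k)_+-\xi .
\end{equation}
Let $\Pi$ be the Euclidean projector onto the orthogonal complement of $D^{-1/2}V$.

\begin{lemma}\label{lem:xi}
If $\rho_1\tr(\Pi T\Pi)\le\lambda^3K$, then $\xi(\cV)\le2\lambda K$.
\end{lemma}
\begin{proof}
By the definition of $T$,
\[
\tr(\Pi T\Pi)=\sum_k\pi_k\,|\Pi D^{-1/2}p_k|^2=\sum_k\pi_k\min_{f\in V}\|p_k-f\|_\nu^2 .
\]
For $k\in I$, the function $f_k$ is the $\|\cdot\|_w$-orthogonal projection of $p_k$ onto $V$. Using $w\ge\lambda K\nu$,
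\[
\sum_{k\in I}\|p_k-f_k\|_w^2\le\frac{\tr(\Pi T\Pi)}{\lambda K\pi_*}\le\lambda^2K .
\]
Cauchy--Schwarz gives $\xi(\cV)^2\le w(\cV)\,\|\xi\|_w^2\le3K\cdot\lambda^2K$.
\end{proof}

Since $T$ has rank at most $K$, the hypothesis can be checked through
\begin{equation}\label{eq:trace}
\tr(\Pi T\Pi)\le\sqrt K\,\|\Pi T\Pi\|_F\le K\,\|\Pi T\Pi\|_{\rm op}.
\end{equation}

For vectors in the unit ball, write $r(u,v)=1-\ip uv\in[0,2]$. Then
\begin{equation}\label{eq:tri}
|u-v|^2\le2r(u,v),\qquad r(u,v)\le2r(u,y)+2r(y,v).
\end{equation}
To prove the second inequality, extend $u,v,y$ to unit vectors using a separate new coordinate for each. Their mutual inner products are unchanged, and $2r$ becomes the squared distance.

\begin{lemma}\label{lem:match}
If $\sum_jp_{\tau(j)}(A_j)\ge(1-\gamma)K$ for some map $\tau:[K]\to[K]$, then $\err(A)\le2\gamma$.
\end{lemma}
\begin{proof}
Let $t_j=p_{\tau(j)}(A_j)\le1$. The map $\tau$ is injective on $J=\{j:t_j>1/2\}$, so its restriction to $J$ extends to a permutation. Moreover, $\sum_{j\in J}t_j\ge\sum_j(2t_j-1)\ge(1-2\gamma)K$.
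\end{proof}

\subsection{Proof of Theorem~\ref{thm:wbs}}
\paragraph{The encoder.} Let $P$ be the marginal of $W$. If $P(x)\le2/N$, then $P(x)\le4\nu(x)$ always holds. Otherwise, the Chernoff bound shows that it fails with probability at most $\exp(-\lfloor n/2\rfloor/(4N))$. So $P\le4\nu$ with probability at least $1-1/(2N)$. Condition on a first half of the sample for which this holds.

The matrix $\hat T$ is an average of $n'\ge n/2$ independent copies of
\[
Y=\frac{e_xe_y^\top+e_ye_x^\top}{2\sqrt{\nu(x)\nu(y)}},\qquad (x,y)\sim W .
\]
We have $\E Y=T$, $\|Y-T\|_{\rm op}\le4N$, and
\[
\E Y^2\preceq\operatorname{diag}\Big(\sum_y\frac{W(x,y)}{\nu(x)\nu(y)}\Big)_x\preceq8N\,I_N .
\]
The matrix Bernstein inequality \citep{tropp} gives
\[
\Pr\big(\|\hat T-T\|_{\rm op}>\kappa\big)\le2N\exp\Big(-\frac{n'\kappa^2}{2(8N+4N\kappa/3)}\Big).
\]
For $\kappa=\lambda^3/(2\rho_1)\le1$ this is at most $1/(2N)$. Outside that event, Weyl's inequality bounds the $(K+1)$-th eigenvalue of $\hat T$ by $\kappa$. Thus $0\preceq\Pi T\Pi\preceq2\kappa I_N$. By \eqref{eq:trace} and Lemma~\ref{lem:xi}, $\xi(\cV)\le2\lambda K$.

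For an encoder with excess loss at most $K\lambda^6/\rho_1^2$, the same conclusion follows from \eqref{eq:trace}, because $\Pi T\Pi=\Pi(T-FF^\top)\Pi$. The rest of the proof is deterministic.

\paragraph{The sampler.} Let $k(x)$ be the Bayes label of $x$. We have $\sum_{k\in I}p_k(S_k)\ge(1-\eps-\alpha)K$. For $k\in I$, the bound $f_k\le w$ gives $\min\{w,p_k\}\ge p_k-\xi$. Hence, for $\theta\le1$,
\[
\sum_x\min\{Q(x),P_{\rm bal}(x)\}\ge\frac{\sum_x\min\{w(x),p_{k(x)}(x)\}}{(1+2\lambda)K}\ge\frac{1-\eps-\alpha-2\lambda}{1+2\lambda}\ge1-\theta .
\]
This proves the total variation bound.

\paragraph{The partition.} The same estimates give
\begin{equation}\label{eq:bayes}
\sum_xw(x)\,r(a_{k(x)},z(x))=w(\cV)-\sum_{k\in I}f_k(S_k)\le\theta K .
\end{equation}
By \eqref{eq:tri}, the optimal weighted $K$-means cost is at most $2\theta K$. So $\cost(A)\le2\beta\theta K$.

Let $m(x)$ be the weighted centroid of the cell of $A$ containing $x$. By \eqref{eq:iso}, $\cost(A)=K-\sum_xw(x)\ip{m(x)}{z(x)}$. Therefore
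\[
\sum_xw(x)\,r(m(x),z(x))=w(\cV)-K+\cost(A)\le(2\lambda+2\beta\theta)K .
\]
Combining this with \eqref{eq:bayes} through \eqref{eq:tri}, and using $w(\cV)\ge K$ and $4\lambda\le\theta$, we get
\[
\sum_xw(x)\ip{a_{k(x)}}{m(x)}\ge K-(3+4\beta)\theta K .
\]
A cell $A_j$ with centroid $m_j$ contributes at most $w(A_j)\max_k\ip{a_k}{m_j}=\max_kf_k(A_j)$ to the left side. Let $\tau(j)$ attain this maximum. By \eqref{eq:basic},
\[
\sum_jp_{\tau(j)}(A_j)\ge K-(3+4\beta)\theta K-\xi(\cV)\ge K-4(1+\beta)\theta K .
\]
Lemma~\ref{lem:match} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The main step is that two models with similar block probabilities have interchangeable Bayes partitions.

\begin{lemma}\label{lem:two}
Consider two models $p,p'$ in $\cM(\pi,\eps)$, with edge laws $W,W'$ and Bayes partitions $S,S'$. If $8\sqrt{\rho_1\rho_{1/2}}\,\Delta(W,W')\le\lambda^3$, then $S'$ has error at most $C\theta$ under $p$.
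\end{lemma}
\begin{proof}
\emph{Step 1: compress both models to $2K$ nodes.} Let $\tilde\cV=\{x_1,\dots,x_K,y_1,\dots,y_K\}$, and set
\[
\tilde p_k(x_i)=\tfrac12p_k(S_i),\qquad\tilde p_k(y_j)=\tfrac12p_k(S'_j).
\]
Define $\tilde p'_k$ from $p'_k$ in the same way, and let $\tilde W,\tilde W'$ be the resulting edge laws. The four blocks of $\tilde W$ are $\frac14W[A,B]$ with $A,B\in\{S,S'\}$, and likewise for $\tilde W'$. Hence $H(\tilde W,\tilde W')\le\Delta:=\Delta(W,W')$.

\emph{Step 2: normalize by square-root sampling.} Put
\[
s=\sum_k\sqrt{\pi_k}\,\tilde p_k,\qquad s'=\sum_k\sqrt{\pi_k}\,\tilde p'_k,\qquad\nu=\frac{s+s'}{4Z}+\frac1{4K}.
\]
Then $\nu$ is a probability vector on $\tilde\cV$ with $\nu\ge1/(2|\tilde\cV|)$. Entrywise, $\tilde W\le s\otimes s\le16Z^2\,\nu\otimes\nu$, and similarly $\tilde W'\le16Z^2\,\nu\otimes\nu$. Let $T,T'$ be the two edge laws normalized by $\nu$. Factoring the difference of squares,
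\[
\|T-T'\|_F^2=\sum_{\tilde\cV\times\tilde\cV}\big(\tilde W^{1/2}-\tilde W'^{1/2}\big)^2\,\frac{(\tilde W^{1/2}+\tilde W'^{1/2})^2}{\nu\otimes\nu}\le64Z^2\Delta^2,
\]
where all operations are entrywise. Let $V$ be a $K$-dimensional space containing every $\tilde p'_j$. Then $\Pi T'\Pi=0$, so \eqref{eq:trace} and \eqref{eq:Z} give
\[
\rho_1\tr(\Pi T\Pi)\le8\rho_1\sqrt K\,Z\Delta=8K\sqrt{\rho_1\rho_{1/2}}\,\Delta\le\lambda^3K .
\]
Apply Lemmas~\ref{lem:w} and~\ref{lem:xi} on $\tilde\cV$ to the model $\tilde p$. We obtain $w,z,a_k,f_k,\xi$ with $\xi(\tilde\cV)\le2\lambda K$. Let $a'_j=\sum_v\tilde p'_j(v)z(v)$. Then $|a'_j|\le1$, and $\tilde p'_j=w\ip{a'_j}{z}$ holds exactly because $\tilde p'_j\in V$.

\emph{Step 3: most nodes are heavy and close to their own class mean.} Put $a(x_k)=a_k$, $a(y_j)=a'_j$, and $g(v)=w(v)\ip{a(v)}{z(v)}$. Then $g(y_j)=\frac12p'_j(S'_j)$. For $k\in I$, $g(x_k)$ is within $\xi(x_k)$ of $\frac12p_k(S_k)$, and for $k\notin I$ it is zero. Thus
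\[
\sum_v|g(v)-\tfrac12|\le(\eps+\alpha+2\lambda)K .
\]
Since $g\le w$ and $w(\tilde\cV)\le(1+2\lambda)K$, it follows that
\[
\sum_v(\tfrac12-w(v))_+\le\theta K,\qquad\sum_vw(v)\,r(a(v),z(v))=w(\tilde\cV)-g(\tilde\cV)\le\theta K .
\]
Define $d(v)=(\frac12-w(v))_++r(a(v),z(v))$. For $0\le r\le2$ we have $r\le2wr+4(\frac12-w)_+$. Therefore
\begin{equation}\label{eq:d}
\sum_vd(v)\le7\theta K .
\end{equation}

\emph{Step 4: match the two halves.} For each $j$,
\[
\sum_v\tilde p'_j(v)\,r(a'_j,z(v))=1-|a'_j|^2\le2(1-|a'_j|)\le2d(y_j).
\]
Half the mass of $\tilde p'_j$ lies on the nodes $x_k$. So some index $k=\tau(j)$ satisfies $r(a'_j,z(x_k))\le4d(y_j)$. For this $k$, two applications of \eqref{eq:tri} give
\begin{equation}\label{eq:near}
r(z(y_j),z(x_k))\le10d(y_j),\qquad r(a_k,z(y_j))\le2d(x_k)+20d(y_j).
\end{equation}
Call $j$ good if $d(y_j)\le1/100$. For good $j$,
\[
w(y_j)\ip{z(y_j)}{z(x_{\tau(j)})}^2\ge0.49\cdot0.81>1/3 .
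\]
On the other hand, \eqref{eq:iso} gives $\sum_vw(v)\ip{z(v)}{z(x_k)}^2=|z(x_k)|^2\le1$. So at most two good indices share the same $\tau(j)$.

For good $j$ and $k=\tau(j)$, the second bound in \eqref{eq:near} gives
\[
f_k(y_j)_+\ge\big(\tfrac12-d(y_j)\big)\big(1-r(a_k,z(y_j))\big)_+\ge\tfrac12-11d(y_j)-d(x_k).
\]
By \eqref{eq:basic}, this implies
\[
p_k(S'_j)=2\tilde p_k(y_j)\ge1-22d(y_j)-2d(x_k)-2\xi(y_j).
\]
For the other indices, $p_{\tau(j)}(S'_j)\ge0\ge1-100d(y_j)$. Summing over $j$ and using \eqref{eq:d},
\[
\sum_jp_{\tau(j)}(S'_j)\ge K-100\sum_vd(v)-4\lambda K\ge K-701\,\theta K .
\]
Lemma~\ref{lem:match} gives the claim.
\end{proof}

We now use a theorem of \citet{agrawal}: if $\hat p$ is the empirical law of $n$ samples from a distribution $p$ on $M$ symbols, then $\E\exp(t\KL(\hat p\|p))\le(1-t/n)^{-(M-1)}$ for $0\le t<n$. Take $t=n/2$ and $M=K^2\le N$. There are $K^{2N}$ pairs of partitions, and $H^2\le\KL$. Markov's inequality and a union bound give
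\[
\Pr\big(\Delta(W_n,W)^2>8N\ln K/n\big)\le K^{2N}\,2^{K^2}K^{-4N}\le K^{-N}.
\]
Outside this event, the true model is a valid choice for the block estimator. By the triangle inequality, the chosen model satisfies $\Delta(W,W')^2\le32N\ln K/n$. The assumption on $n$ then implies the hypothesis of Lemma~\ref{lem:two}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\paragraph{Construction.} Call the $L$ smallest classes tails. The other $K-L\ge K/2$ classes contribute at least $Z/2$ to $Z$. Those among them with $\sqrt{\pi_j}\ge Z/(4K)$ contribute at least $Z/4$. Give each such class the capacity
\[
\lceil4K\sqrt{\pi_j}/Z\rceil\le8K\sqrt{\pi_j}/Z .
\]
The capacities sum to at least $K$, so we can assign every tail $k$ to one of these classes, $j(k)$, within capacity. Call $j$ a head if it receives $\ell_j\ge1$ tails. Then
\begin{equation}\label{eq:cap}
\ell_j^2/\pi_j\le64K^2/Z^2 .
\end{equation}

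Let $b=\lceil1/\eps\rceil\le2/\eps$ and $m=\lfloor N/(2bL)\rfloor$. The assumption on $N$ gives $m\ge64K$ and $m\ge N/(2bK)$. Give each head $j$ its own block $B_j$ of $mb\ell_j$ nodes, and let $p_j=U_j$ be uniform on $B_j$. Independently in each block, choose uniformly random disjoint sets $R_k$ of size $m$, one for each assigned tail. Let $p_k$ be uniform on $R_k$. Every remaining class is a point mass on a private node. This uses at most $N/2+K\le N$ nodes.

Assigning $R_k$ to tail $k$ and the rest of $B_j$ to head $j$ causes error $1/b$ on each head and none elsewhere. So every realization belongs to $\cM(\pi,\eps)$.

\paragraph{Information in the edges.} Let $W_0$ be the edge law obtained by replacing each tail distribution $p_k$ by $U_{j(k)}$. It does not depend on the sets $R_k$, and it agrees with $W$ outside the squares $B_j\times B_j$. On such a square, $W_0\ge\pi_j/(mb\ell_j)^2$, and $W-W_0$ equals $\sum_{k:j(k)=j}\pi_k\,p_k\otimes p_k$ minus its average. Centering does not increase a sum of squares, and the sets $R_k$ are disjoint. By \eqref{eq:cap} and \eqref{eq:Z},
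\[
\KL(W\|W_0)\le\chi^2(W\|W_0)\le\sum_j\frac{(mb\ell_j)^2}{\pi_j}\sum_{k:j(k)=j}\frac{\pi_k^2}{m^2}\le\frac{64b^2K^2L\pi_*^2}{Z^2}=\frac{64b^2L}{K\rho_1\rho_{1/2}} .
\]
Let $\mathbb P$ be the joint law of the sets $R_k$ and the learner's output $A$. Let $\mathbb P_0$ be their joint law when the edges are instead drawn from $W_0$. Since $n\le2^{-13}b^{-3}N\rho_1\rho_{1/2}$, data processing gives
\begin{equation}\label{eq:info}
\KL(\mathbb P\|\mathbb P_0)\le mL/64 .
\end{equation}

\paragraph{Error of the learner.} For a permutation $\sigma$, define
\[
X_\sigma=\sum_{\text{tails }k}\big(|R_k\cap A_{\sigma(k)}|-m\,U_{j(k)}(A_{\sigma(k)})\big),\qquad X=\max_\sigma X_\sigma .
\]
The cells matched to a head $j$ and its tails have total $U_j$-mass at most $1$. So the accuracies of all heads and tails sum to at most the number of heads plus $X_\sigma/m$. It follows that
\begin{equation}\label{eq:errX}
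K\err(A)\ge L-X/m .
\end{equation}

Under $\mathbb P_0$, the output $A$ is independent of the sets $R_k$. Given $A$, each $X_\sigma$ has mean zero. Reveal the $mL$ elements of the sets one at a time. Two choices of the next element can be coupled by a transposition, which changes $X_\sigma$ by at most $2$. The Azuma--Hoeffding bound gives $\E_0e^{tX_\sigma}\le e^{2t^2mL}$.

Only the values of $\sigma$ on the tails matter, so $\E_0e^{tX}\le K^Le^{2t^2mL}$. Apply the Donsker--Varadhan inequality with $t=1/8$. By \eqref{eq:info} and $\ln K\le m/64$,
\[
\E X\le8\big(\KL(\mathbb P\|\mathbb P_0)+L\ln K\big)+mL/4\le mL/2 .
\]
Now \eqref{eq:errX} gives $\E\err(A)\ge L/(2K)\ge\alpha/2$, on average over the sets $R_k$. The same bound therefore holds for some realization. \qed

\subsection{Proof of Proposition~\ref{prop:labels}}
The upper bound follows \citet{cover}. Keep each example of class $k\in I$ with probability $\pi_*/\pi_k$, and discard all others. Label each node by the first retained example at that node. Let $h=\sum_{k\in I}p_k$.

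A node $x$ is unseen with probability at most $e^{-n\pi_*h(x)}$. If it is seen, it receives label $k$ with probability $p_k(x)/h(x)$. Since $h-\sum_{k\in I}p_k^2/h\le2(h-\max_{k\in I}p_k)$,
\[
K\,\E\err\le\alpha K+\sum_xh(x)e^{-n\pi_*h(x)}+2\sum_x\Big(h(x)-\max_{k\in I}p_k(x)\Big)\le\alpha K+\frac N{n\pi_*}+2\eps K .
\]

For the lower bound, use the construction in the proof of Theorem~\ref{thm:lower}. One labeled example has divergence $\sum_{\text{tails }k}\pi_k\ln(b\ell_{j(k)})\le L\pi_*\ln(bK)$ from the reference model. The stated bound on $n$ gives \eqref{eq:info}, and the rest of that proof is unchanged. \qed

\section{More Discussions on Related Work}\label{app:related}
\noindent\textbf{Contrastive Learning under Imbalance.}
\citet{arora} and \citet{haochen} bound the error of a linear probe trained with labels. Under imbalance, \citet{nguyen} characterize optimal representations and \citet{liao} analyze training dynamics. Our results concern the number of pairs needed for small balanced error when no labels are available at any stage.

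\medskip\noindent\textbf{Mixtures and Community Detection.}
\citet{huang} and \citet{jain} estimate low-rank pair distributions from a number of samples that is linear in $N$ and grows polynomially with the rank. We classify without estimating $W$ in total variation, which avoids that dependence. \citet{ritchie} prove consistency for identifiable mixtures, and \citet{bonnet} classify from several unlabeled mixtures under an anchor assumption.

The closest statistical threshold is that of \citet{banks} for symmetric block models. With one uniform head and equal tails, the degree $\rho_1^2\log K/K$ that appears in Theorem~\ref{thm:upper} has the order of their threshold in the weak-signal regime. Our bounds cover all class frequencies and all overlaps with small Bayes error. \citet{ailon} recover small clusters of a planted partition by peeling. \citet{sinop} rounds subspaces that are close to cluster indicators in spectral norm, for arbitrary cluster sizes. Small Bayes error does not imply such closeness under the training distribution, as the example in Proposition~\ref{prop:fail} illustrates.

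\medskip\noindent\textbf{Techniques.}
The weights and their contraction are due to \citet{lewis} and \citet{cohen}. Whitening and re-weighting were combined for Gaussian clustering by \citet{brubaker}, and \citet{saxena} observe that leverage scores amplify rare, well-separated clusters. The $\ell_1$ geometry of the span of a mixture was used by \citet{kleinberg}. A cut-off on sampling probabilities already appears in ImGCL, and degree regularization is standard in spectral clustering \citep{qin}. The block estimator is a minimum-distance estimator in the spirit of \citet{yatracos}. The change of measure in the lower bound follows \citet{russo}.

\end{document}
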